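# When Does RES Need Its Identity Bias? A Critical Dimension and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized stochastic BFGS method RES of Mokhtari and Ribeiro has two safeguards. It adds $\delta I$ to the Hessian approximation after every update, and it adds a bias $\Gamma I$ to the inverse before every step. We ask when the bias can be removed. Under nondegenerate gradient noise, RES with $\Gamma=0$ converges almost surely in dimension at most three. In every higher dimension it can fail almost surely, on problems that unregularized stochastic BFGS solves. For ridge regression with Gaussian responses we find the exact threshold, which does not depend on the noise level or the batch size. At or below it the method converges with probability one. Above it, apart from at most $n-4$ parameter values in dimension $n$, it converges with probability zero. The cause is linear growth of the Hessian approximation, governed by a water-filling law. Above the same threshold, RES with $\Gamma>0$ has a curvature estimate of order at least $1/\Gamma$ on a fixed fraction of its iterations.

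## I. Introduction

Many estimation and learning tasks ask for the minimizer of an average that can only be sampled. Given a random variable $\theta$ and strongly convex sample functions $f(\cdot,\theta)$ on $\mathbb R^n$, the goal is to find

$$w^*:=\operatorname{argmin}_w F(w),\qquad F(w):=\mathbb E[f(w,\theta)].\tag{1}$$

Online BFGS [2] preconditions stochastic gradients with the inverse of a curvature estimate $B_t$ built from gradient differences. RES [1] regularizes the update so that $B_t\succeq\delta I$, and uses the preconditioner $B_t^{-1}+\Gamma I$.

The convergence proof in [1] takes all of its guaranteed descent from the term $\Gamma I$. That term is described there as necessary, but no example of failure is given. There is a specific reason to look for one. The RES update adds $\delta$ in all $n$ directions and removes old curvature in only one, so the regularization may accumulate faster than the secant condition corrects it.

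Existing theory does not decide whether this happens. Sunehag et al. [3, Thm. 3.2] and Wang et al. [4] prove almost sure convergence when the eigenvalues of the preconditioner are bounded above and away from zero. An identity bias is proposed in [3, Remark 4.1] to enforce the lower bound. Limited memory methods obtain both bounds by discarding old updates [5], [6]. Curtis [7] relies on the self-correcting property of a damped update that has no additive term. Stalling caused by a vanishing preconditioner is mentioned as a possibility in [5] and is reported for a different method in [8]. We know of no earlier convergence or nonconvergence theorem for RES with $\Gamma=0$.

In this paper we study the matrices $B_t$ themselves, with no upper bound assumed. After recalling the algorithm (Section II), we prove that the bias is unnecessary for $n\le3$ (Section III, Theorem 1). We then turn to ridge regression and find the exact boundary between convergence and failure (Section IV, Theorem 2). Failure occurs in every dimension $n\ge4$. Finally, we show that the accumulation persists when the bias is kept, for quadratic and nonquadratic objectives alike (Section V, Theorem 3).

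Three ideas are borrowed. Tracking the trace of a BFGS matrix goes back to Powell [9]; see also [10]. Analyzing occupation measures on an invariant boundary is standard in stochastic persistence theory [11]. The last step of the nonconvergence proof is a Gaussian case of Le Cam's theorem that superefficiency is confined to a null set of parameters [12].

## II. Algorithm definition

Let $\theta_0,\theta_1,\dots$ be independent samples and put $g_t:=\nabla f(w_t,\theta_t)$. A batch is treated as a single sample. From any $w_0$ and $B_0\succeq\delta I$, RES computes

$$w_{t+1}=w_t-\epsilon_t(B_t^{-1}+\Gamma I)g_t,\tag{2}$$

$$B_{t+1}=B_t+\frac{\tilde r_t\tilde r_t^\top}{v_t^\top\tilde r_t}-\frac{B_tv_tv_t^\top B_t}{v_t^\top B_tv_t}+\delta I,\tag{3}$$

where $v_t:=w_{t+1}-w_t$ and $\tilde r_t:=\nabla f(w_{t+1},\theta_t)-g_t-\delta v_t$. The step sizes are deterministic and nonincreasing, with $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$. The schedule used in [1] is

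$$\epsilon_t=\epsilon_0T_0/(T_0+t),\qquad \epsilon_0,T_0>0.\tag{4}$$

We write $\mathbb E_t$ for expectation given $\theta_0,\dots,\theta_{t-1}$. Projectors are orthogonal. For a symmetric matrix $A$, let $\lambda_j(A)$ be its $j$th smallest eigenvalue and $\Lambda_j(A):=\sum_{i\le j}\lambda_i(A)$. By Ky Fan's principle, $\Lambda_j(A)$ is the minimum of $\operatorname{tr}(RA)$ over projectors $R$ of rank $j$.

## III. Convergence

We make two assumptions.

**Assumption 1.** The sample functions are twice continuously differentiable, with $mI\preceq\nabla^2f\preceq MI$ and $0<\delta<m$. Moreover, $\mathbb E\|\nabla f(w^*,\theta)\|^2<\infty$.

**Assumption 2.** For every $w$ we have $\nabla f(w,\theta)\ne0$ almost surely. For every compact set $\mathcal W$ there are $c,\rho>0$ such that, for all $w\in\mathcal W$, the law of $\nabla f(w,\theta)-\nabla F(w)$ dominates $c$ times Lebesgue measure on the ball of radius $\rho$ about the origin.

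Under Assumption 1 we have $\tilde r_t=A_tv_t$, where $A_t+\delta I$ is an averaged Hessian and so $0\prec A_t\preceq MI$. The first fraction in (3) is therefore positive semidefinite with trace at most $M$. The second lies between $0$ and $B_t$. Hence

$$\delta I\preceq B_{t+1}\preceq B_t+(M+\delta)I.\tag{5}$$

Put $\gamma_t:=\nabla F(w_t)^\top B_t^{-1}\nabla F(w_t)$. Taylor's formula gives, for a constant $c$,

$$\mathbb E_tF(w_{t+1})\le F(w_t)-\epsilon_t\big(\gamma_t+\Gamma\|\nabla F(w_t)\|^2\big)+c\epsilon_t^2\big(1+F(w_t)-F(w^*)\big).$$

By the Robbins–Siegmund theorem [13], almost surely $F(w_t)$ converges and the subtracted terms are summable. In particular $w_t$ is bounded, and $w_t\to w^*$ if $\Gamma>0$. For $\Gamma=0$ we obtain only

$$\sum_t\epsilon_t\gamma_t<\infty,\qquad\text{and hence}\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}\gamma_t=0.\tag{6}$$

The second statement follows by summation by parts, since $\epsilon_t$ is nonincreasing and not summable. From here to the end of Section IV we set $\Gamma=0$, and we write $\Omega_0:=\{w_t\to w^*\}$.

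Call integer intervals $W_i=[s_i,t_i)$ *long windows* if $t_i\to\infty$ and $|W_i|/\log t_i\to\infty$. Write $\langle\cdot\rangle_i$ for the average over $t\in W_i$. A sequence $u_t$ *does not fall* on these windows if $\liminf_i(u_{t_i}-u_{s_i})/|W_i|\ge0$. We use two elementary facts.

**(W1)** Let $Y_t$ be uniformly bounded and determined by $\theta_0,\dots,\theta_t$. Almost surely, $\langle Y_t-\mathbb E_tY_t\rangle_i\to0$ for all sequences of long windows simultaneously.

Indeed, fix $\eta>0$. For $c$ large, Azuma's inequality bounds by $2t^{-3}$ the probability that the average exceeds $\eta$ in absolute value on a given window that ends at $t$ and has length at least $c\log t$. Sum over windows and apply the Borel–Cantelli lemma.

**(W2)** Let $u_t\ge0$ have increments bounded above, and suppose that $u_t$ is not $O(\log t)$. Then there are long windows with $s_i\to\infty$ on which $u_t$ does not fall and $\min_{W_i}u_t\to\infty$.

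To see this, choose $t_i$ with $u_{t_i}/\log t_i\to\infty$, and let $s_i-1$ be the last earlier time at which $u_t\le u_{t_i}/2$.

The next lemma shows that the update corrects the three smallest eigenvalues whenever one of them is large.

**Lemma 1.** *Let Assumptions 1 and 2 hold and put $j:=\min(n,3)$. Almost surely there is no sequence of long windows on which $\Lambda_j(B_t)$ does not fall and $\langle\gamma_t+1/\lambda_j(B_t)\rangle_i\to0$.*

**Proof.** Let $R_t$ project on the first $j$ eigenvectors of $B_t$. Since $B_tv_t=-\epsilon_tg_t$, Ky Fan's principle gives

$$\Lambda_j(B_{t+1})\le\Lambda_j(B_t)+M+n\delta-X_t,\qquad X_t:=\frac{\|R_tg_t\|^2}{g_t^\top B_t^{-1}g_t}.$$

On windows as in the statement we would therefore have $\limsup_i\langle X_t\rangle_i\le M+n\delta$.

Take $c,\rho$ from Assumption 2 for a compact set containing the run. Write $g_t=\nabla F(w_t)+\zeta$ in an eigenbasis of $B_t$, oriented so that the $j$th coordinate of $\nabla F(w_t)$ is nonnegative. Let $\zeta':=(\zeta_1,\dots,\zeta_{j-1})$. If $\gamma_t+1/\lambda_j(B_t)\le\eta$ and $\|\zeta\|\le\rho$, then

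$$\|R_tg_t\|\ge(\zeta_j)_+,\qquad g_t^\top B_t^{-1}g_t\le2\|\zeta'\|^2/\delta+2\eta(1+\rho^2).$$

At such times, for every integer $y\ge1$,

$$\mathbb E_t\min(X_t,y)\ge c\int_{\|\zeta\|\le\rho}\min\Big\{y,\ \frac{(\zeta_j)_+^2}{2\|\zeta'\|^2/\delta+2\eta(1+\rho^2)}\Big\}\,d\zeta.$$

The fraction of such times in $W_i$ tends to one. By (W1), the right side is a lower bound for $\liminf_i\langle X_t\rangle_i$. It tends to infinity as $\eta\downarrow0$ and $y\uparrow\infty$, because $\|\zeta'\|^{-2}$ is not locally integrable in dimension at most two. This is a contradiction. ∎

**Theorem 1.** *Consider RES with $\Gamma=0$ under Assumptions 1 and 2.*

*(i) If $n\le3$, then $w_t\to w^*$ almost surely.*

*(ii) If $n\ge3$, then $\lambda_3(B_t)=O(\log t)$ almost surely on $\Omega_0$.*

**Proof.** (i) On a run with $\lim F(w_t)>F(w^*)$, the gradient norm is eventually bounded below. Hence $1/\lambda_n(B_t)\le\gamma_t/\|\nabla F(w_t)\|^2=O(\gamma_t)$. The windows $[0,T_i)$ supplied by (6) then contradict Lemma 1.

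(ii) On $\Omega_0$ we have $\gamma_t\to0$. By (5), fact (W2) applies to $\Lambda_3(B_t)$ if this sequence is not $O(\log t)$. The resulting windows contradict Lemma 1. ∎

Theorem 1 allows nonquadratic sample functions with random Hessians and any $\delta\in(0,m)$. We show next that its restriction on the dimension cannot be relaxed.

## IV. Ridge regression

Consider a fixed design matrix $X$ and Gaussian responses,

$$f(w,\theta)=\frac\lambda2\|w\|^2+\frac12\|Xw-\theta\|^2,\qquad\theta\sim\mathcal N(\bar\theta,\sigma^2I),\quad\lambda,\sigma>0.\tag{7}$$

Let $K:=X^\top X$ have eigenvalues $0<k_1\le\dots\le k_n$. We take $\delta=\lambda$, which is the choice made in [1] for support vector machines. Assumptions 1 and 2 hold. Define

$$\tau_i:=\sum_{j>i}\Big(\frac1{k_i}-\frac1{k_j}\Big)-\frac2{k_i},\qquad\text{so that}\qquad\tau_1=\frac{n-2}{k_1}-\operatorname{tr}K^{-1}.\tag{8}$$

**Theorem 2.** *Apply RES with $\delta=\lambda$ and $\Gamma=0$ to (7), from any $w_0$ and any $B_0\succeq\delta I$.*

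*(i) If $\lambda\tau_1\le1$, then $w_t\to w^*$ almost surely.*

*(ii) If $\lambda\tau_1>1$ and $\lambda\tau_i\ne1$ for all $i$, then for every schedule (4),*

$$\lim_{t\to\infty}F(w_t)>F(w^*)\qquad\text{almost surely.}$$

Since $\tau_i<0$ for $i\ge n-2$, the theorem omits at most $n-4$ values of $\lambda$ for a given design with $n\ge4$.

For $K=\operatorname{diag}(k_1,1,\dots,1)$ it omits none, and $\tau_1=(n-3)/k_1-(n-1)$. Failure therefore occurs in every dimension $n\ge4$. For $n=4$ and $k_1=0.1$ it occurs exactly when $\lambda>1/7$.

Small regularization does not prevent it. Let $n=50$, and let $K$ have eigenvalues $0.01$, $0.1$ and $1$ with multiplicities $16$, $17$ and $17$. Then $\tau_1=3013$, and $\lambda=10^{-3}$ falls under (ii). Averaging over a batch changes only $\sigma$, so no fixed batch size helps.

**Remark 1.** The failure is caused by the regularization of the update. Suppose that (2)–(3) are applied to (7) with $\delta=\Gamma=0$, and put $A:=K+\lambda I$. Each update multiplies $A^{1/2}B_t^{-1}A^{1/2}-I$ on both sides by a projector. The spectrum of $B_t^{-1}$ thus stays in a compact subinterval of $(0,\infty)$, and the argument leading to (6) gives $w_t\to w^*$ almost surely.

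### A. The normalized recursion

By Theorem 1 we may assume $n\ge4$. After scaling and rotating, let $\sigma=1$ and let $K$ be diagonal. Define

$$D:=\lambda K^{-1}=\operatorname{diag}(d_1,\dots,d_n),\quad C_t:=K^{-1/2}B_tK^{-1/2},\quad H_t:=C_t^{-1},$$

$$x_t:=K^{1/2}(w_t-w^*),\quad\mu_t:=(I+D)x_t,\quad z_t:=K^{-1/2}g_t=\mu_t+\xi_t.$$

The $\xi_t$ are independent standard Gaussian vectors, $d_1\ge\dots\ge d_n$, and $\gamma_t=\mu_t^\top H_t\mu_t$. With $q_t:=z_t^\top H_tz_t$ and $p_t:=H_tz_t/\|H_tz_t\|$, the algorithm becomes

$$x_{t+1}=x_t-\epsilon_tH_tz_t,\qquad C_{t+1}=C_t+D+p_tp_t^\top-\frac{z_tz_t^\top}{q_t}.\tag{9}$$

We have $0\prec H_t\preceq D^{-1}$. With $J_t:=\|z_t\|^2/q_t$,

$$\operatorname{tr}C_T=\operatorname{tr}C_0+T(1+\operatorname{tr}D)-\sum_{t<T}J_t.\tag{10}$$

Define the *water level* $\ell$ as the positive root of

$$h(u):=\sum_i(u-d_i)_+-1-2u.\tag{11}$$

The function $h$ is convex, $h(0)=-1$, and $h(u)\to\infty$. So the root is unique, and for $u\ge0$ we have $h(u)\le0$ exactly when $u\le\ell$. The number $r:=\#\{i:d_i<\ell\}$ is at least three.

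Note that $h(d_i)=\lambda\tau_i-1$. In case (i) of Theorem 2 we therefore have $d_1\le\ell$, and so $(n-2)\ell=1+\operatorname{tr}D$. In case (ii), $d_1>\ell$ and no $d_i$ equals $\ell$.

For a standard Gaussian $\xi$ and $z=\mu+\xi$, put

$$\psi(H):=\mathbb E\frac1{\xi^\top H\xi},\qquad Q(H,\mu):=\mathbb E\frac{zz^\top}{z^\top Hz},\qquad\psi_t:=\psi(H_t).$$

For $H\succeq0$, the value $\psi(H)$ is finite exactly when $\operatorname{rank}H\ge3$.

**Lemma 2.** *(a) Let $H\succeq0$ and $H\mu=0$, and let $R$ be a projector of rank at least three with $RH=H$. Then*

$$\mathbb E\frac{\|Rz\|^2}{z^\top Hz}=\big(\operatorname{tr}R-2+\|R\mu\|^2\big)\psi(H).$$

*(b) For $H\succ0$, the matrix $Q(H,0)$ is diagonal in any eigenbasis of $H$, with entries ordered as the eigenvalues of $H^{-1}$. Moreover, $Q(H,0)\preceq\psi(H)I$ and $\operatorname{tr}Q(H,0)=(n-2)\psi(H)$.*

*(c) Let $H\succ0$ and $\|\mu\|\le1$, and let $R$ be a projector commuting with $H$. For a constant $c_n$ depending only on $n$,*

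$$\|Q(H,\mu)-Q(H,0)\|\le c_n\|\mu\|^2\psi(H),$$

$$\|RQ(H,\mu)(I-R)\|\le c_n\|R\mu\|\,\|(I-R)\mu\|\,\psi(H).$$

*(d) The moment $\mathbb E(\|z\|^2/\|Rz\|^2)^{5/4}$ is bounded uniformly over bounded $\mu$ and projectors $R$ of rank at least three.*

**Proof.** (a) The denominator equals $\xi^\top H\xi$. By the symmetry $\xi\to-\xi$ we may replace the numerator by $\|R\xi\|^2+\|R\mu\|^2$. The ratio $\|R\xi\|^2/\xi^\top H\xi$ depends only on the direction of $R\xi$, so it is independent of $\|R\xi\|$. Since $\mathbb E\|R\xi\|^{-2}=1/(\operatorname{tr}R-2)$, its mean is $(\operatorname{tr}R-2)\psi(H)$.

(b) Write $\xi^\top H\xi=\sum_ih_i\xi_i^2$. Sign changes show that $Q(H,0)$ is diagonal. If $h_i\ge h_j$, exchanging $\xi_i$ and $\xi_j$ gives $\mathbb E[(\xi_i^2-\xi_j^2)/\xi^\top H\xi]\le0$. Given the other coordinates, $1/\xi^\top H\xi$ decreases in $\xi_i^2$. The two are therefore negatively correlated, and $Q_{ii}\le\psi(H)$. The trace is given by (a).

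(c) We have $Q(H,\mu)=e^{-\|\mu\|^2/2}\,\mathbb E[e^{\mu^\top\xi}\,\xi\xi^\top/\xi^\top H\xi]$. By symmetry, $e^{\mu^\top\xi}$ may be replaced by $\cosh(\mu^\top\xi)$. In the off-diagonal block, separate sign changes of $R\xi$ and $(I-R)\xi$ replace it by $\sinh(\mu^\top R\xi)\sinh(\mu^\top(I-R)\xi)$.

Put $G:=(1+\|\xi\|^2)e^{\|\xi\|}$. Then $|e^{-\|\mu\|^2/2}\cosh(\mu^\top\xi)-1|\le\|\mu\|^2G$, and the product of the hyperbolic sines is at most $\|R\mu\|\|(I-R)\mu\|G$ in absolute value. Finally, $G$ is independent of $\|\xi\|^2/\xi^\top H\xi$, whose mean is $(n-2)\psi(H)$.

(d) The vectors $Rz$ and $(I-R)z$ are independent, $Rz$ has a bounded density on the range of $R$, and $\|u\|^{-5/2}$ is locally integrable in dimension at least three. ∎

### B. Convergence up to the threshold

Large eigenvalues of $C_t$ correspond to singular limits of $H_t$. The next lemma treats all such limits together. The pairs $(\mu_t,H_t)$ are almost surely bounded, so their empirical distributions always have weakly convergent subsequences.

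**Lemma 3.** *Fix an adapted sequence of projectors $R_t$. Almost surely, the following hold for all long windows on which $\langle\gamma_t\rangle_i\to0$ and the empirical distributions of $(\mu_t,H_t)$ converge to some $\pi$.*

*(a) We have $\int\psi\,d\pi\ge\ell$. If equality holds and no $d_i$ equals $\ell$, then $\operatorname{rank}H=r$ holds $\pi$-almost surely.*

*(b) Suppose that $\langle\|R_t-R\|\rangle_i\to0$ for a projector $R$ of rank at least three, and that $RH=H$ holds $\pi$-almost surely. Then*

$$\liminf_i\big\langle\|R_tz_t\|^2/q_t\big\rangle_i\ge\int\big(\operatorname{tr}R-2+\|R\mu\|^2\big)\psi(H)\,d\pi.$$

**Proof.** Since $\int\mu^\top H\mu\,d\pi=0$, we have $H\mu=0$ almost surely under $\pi$.

For (b), replace $q_t$ by $q_t+\|z_t\|^2/y$ with $y$ a positive integer. The resulting ratio is bounded by $y$, and its conditional mean is continuous in $(R_t,\mu_t,H_t)$. Apply (W1) and weak convergence, let $y\uparrow\infty$, and use Lemma 2(a).

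For (a), we may assume $\int\psi\,d\pi<\infty$, so that $\operatorname{rank}H\ge3$ almost surely under $\pi$. The inverse BFGS formula gives $H_{t+1}=\mathcal T(H_t,z_t)$, where

$$\mathcal T(H,z):=\tilde H(I+D\tilde H)^{-1},\quad\tilde H:=(I-pp^\top)H(I-pp^\top)+pp^\top,\quad p:=\frac{Hz}{\|Hz\|}.$$

This map is defined and continuous for singular $H\succeq0$ too, provided $Hz\ne0$.

Let $\phi$ range over a countable dense set of continuous functions on $\{0\preceq H\preceq D^{-1}\}$. The function $\mathbb E\phi(\mathcal T(H,\mu+\xi))$ is bounded, and it is continuous in $(\mu,H)$ wherever $H\neq0$. The averages $\langle\phi(H_{t+1})-\phi(H_t)\rangle_i$ tend to zero by telescoping. Hence (W1) and $H\mu=0$ give

$$\int\phi(H)\,d\pi=\int\mathbb E\phi(\mathcal T(H,\xi))\,d\pi.$$

Thus, if $H$ is drawn from $\pi$ independently of $\xi$, then $H':=\mathcal T(H,\xi)$ has the same law as $H$.

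Write $H=VG^{-1}V^\top$, where $V$ has $j=\operatorname{rank}H$ orthonormal columns, and put $R_H:=VV^\top$. Substitution shows that $H'=V(G')^{-1}V^\top$ with

$$G'=G+V^\top\Big(D+pp^\top-\frac{\xi\xi^\top}{\xi^\top H\xi}\Big)V.$$

So the rank is preserved, and $Y:=\operatorname{tr}G/(j-2)$ and $Y':=\operatorname{tr}G'/(j-2)$ are the same function of $H$ and of $H'$. They therefore have the same law. Their difference is

$$Y'-Y=\frac1{j-2}\Big(1+\operatorname{tr}(R_HD)-\frac{\|R_H\xi\|^2}{\xi^\top H\xi}\Big),$$

which is integrable by Lemma 2(a). Its mean is zero, by dominated convergence applied to $\min(Y',y)-\min(Y,y)$. Consequently

$$\int\psi\,d\pi=\int\frac{1+\operatorname{tr}(R_HD)}{\operatorname{tr}R_H-2}\,d\pi.$$

By (11), $\operatorname{tr}(R_H(\ell I-D))\le\sum_i(\ell-d_i)_+=1+2\ell$. This says that the integrand on the right is at least $\ell$. If no $d_i$ equals $\ell$, equality forces $R_H$ to be the projector on the coordinates with $d_i<\ell$. ∎

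**Proof of Theorem 2(i).** Suppose that $\lim F(w_t)>F(w^*)$. Then $\|\mu_t\|^2\ge c>0$ for large $t$. Choose windows $[0,T_i)$ by (6), pass to a subsequence, and apply Lemma 3 with $R_t=I$. Together with (10) this gives

$$1+\operatorname{tr}D\ge\liminf_i\langle J_t\rangle_i\ge(n-2+c)\ell.$$

This contradicts $(n-2)\ell=1+\operatorname{tr}D$. ∎

### C. Growth of the Hessian approximation

**Proposition 1.** *For every $\lambda>0$, almost surely on $\Omega_0$,*

$$\frac{C_t}t\to\operatorname{diag}\big((d_1-\ell)_+,\dots,(d_n-\ell)_+\big),\qquad\frac1t\sum_{s<t}\psi_s\to\ell.\tag{12}$$

We use Chow's theorem [14, Thm. 2.17]: for $1\le p\le2$, a series of martingale differences $Y_t$ converges almost surely on the event $\{\sum_t\mathbb E_t|Y_t|^p<\infty\}$.

**Proof.** If $R_t$ projects on the first three eigenvectors of $C_t$, then $J_t\le\lambda_3(C_t)\|z_t\|^2/\|R_tz_t\|^2$. Also $\lambda_3(C_t)\le\lambda_3(B_t)/k_1$. By Theorem 1(ii) and Lemma 2(d),

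$$\mathbb E_tJ_t^{5/4}=O(\log^{5/4}t)\quad\text{on }\Omega_0.\tag{13}$$

Chow's theorem and Kronecker's lemma now give

$$\sum_{t<T}\big(z_tz_t^\top/q_t-Q(H_t,\mu_t)\big)=o(T).$$

By Lemma 2(c), $Q(H_t,\mu_t)=Q(H_t,0)+o(\psi_t)$. Taking traces and using (10) shows that $\sum_{t<T}\psi_t=O(T)$.

Consider a subsequence along which $C_T/T\to C_*$ and $T^{-1}\sum_{t<T}\psi_t\to u$. From (9), (10) and Lemma 2(b),

$$C_*\succeq0,\qquad C_*\succeq D-uI,\qquad\operatorname{tr}C_*=1+\operatorname{tr}D-(n-2)u.\tag{14}$$

The first two relations give $(C_*)_{ii}\ge(d_i-u)_+$. Summing over $i$ and using the third gives $h(u)\le0$, so $u\le\ell$. On the other hand, the average of $J_t$ tends to $(n-2)u$, so Lemma 3 with $R_t=I$ gives $u\ge\ell$.

Hence $u=\ell$ and $(C_*)_{ii}=(d_i-\ell)_+$ for all $i$. For each $i$, one of the positive semidefinite matrices $C_*$ and $C_*-D+\ell I$ has a zero $i$th diagonal entry, and therefore a zero $i$th row. So $C_*$ is diagonal. ∎

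The proof uses only the matrix recursion and $\mu_t\to0$. Thus (12) also describes that recursion with $\mu_t\equiv0$, when all gradients are sampled at the optimum.

### D. Failure above the threshold

Above the threshold, Proposition 1 shows that a convergent run takes very short steps in the first coordinate. To reach $w^*$ with such steps, it would have to be very close to $w^*$ in that coordinate already.

**Proposition 2.** *Under the hypotheses of Theorem 2(ii), the first coordinate of $x_t$ satisfies $\sqrt t\,x_{t,1}\to0$ almost surely on $\Omega_0$.*

**Proof.** See Appendix A. ∎

This is more accuracy than $t$ Gaussian samples can provide.

**Proof of Theorem 2(ii).** Fix $C_0$, and first draw $x_0$ from $\mathcal N(0,I)$ independently of the noise. Put $o_s:=(I+D)x_0+\xi_s$. Since $z_s=o_s+(I+D)(x_s-x_0)$, induction in (9) shows that $x_t-x_0$ is a function of $o_0,\dots,o_{t-1}$.

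Given these observations, $x_{0,1}$ is Gaussian with variance $(1+t(1+d_1)^2)^{-1}$. Hence so is $x_{t,1}$, and for all $t\ge1$ and $\eta>0$,

$$\mathbb P\big(\sqrt t\,|x_{t,1}|\le\eta\big)\le(2+d_1)\eta.$$

By Fatou's lemma, $\mathbb P(\sqrt t\,x_{t,1}\to0)=0$. Proposition 2 and Fubini's theorem give $\mathbb P(\Omega_0)=0$ for Lebesgue almost every $x_0$. This holds for each $C_0$ and each schedule (4).

Now let $x_0$ be arbitrary. The vectors $z_0,\dots,z_{n-1}$ have a joint density. Their directions determine $C_1,\dots,C_n$, and given the directions, their lengths have a joint density. The vectors $H_tz_t$ with $t<n$ are almost surely linearly independent, since each has a density given the past. Therefore $x_n=x_0-\sum_{t<n}\epsilon_tH_tz_t$ is an invertible affine function of the lengths, and so it has a density given $C_n$. The schedule (4) keeps its form under a time shift, so the preceding conclusion applies from time $n$.

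Thus $\mathbb P(\Omega_0)=0$. Since $F(w_t)$ converges, its limit exceeds $F(w^*)$ almost surely. ∎

## V. RES with a positive bias

A positive $\Gamma$ restores convergence of the iterates. It does not prevent the accumulation in $B_t$, and this holds beyond quadratic objectives.

**Theorem 3.** *Let $f(w,\theta)=F(w)-\theta^\top w$ satisfy Assumption 1, with $\theta\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Suppose that $\nabla^2F\preceq\delta I+\kappa\Sigma$ and*

$$\delta\big[(n-2)\|\Sigma^{-1}\|-\operatorname{tr}\Sigma^{-1}\big]>\kappa.\tag{15}$$

*There is $c>0$, depending only on $\Sigma$, $\delta$ and $\kappa$, such that for every $\Gamma>0$, almost surely*

$$\liminf_{T\to\infty}\frac1T\#\{t<T:\|B_t\|\ge c/\Gamma\}\ge c.$$

**Proof.** See Appendix B. ∎

Up to a term independent of $w$, problem (7) has this form with $\Sigma=\sigma^2K$ and $\kappa=\sigma^{-2}$. Condition (15) then reads $\lambda\tau_1>1$, with no values excluded. In general one may take $\kappa=M\|\Sigma^{-1}\|$, and (15) becomes

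$$\sum_i\Big(1-\frac{\lambda_1(\Sigma)}{\lambda_i(\Sigma)}\Big)>2+\frac M\delta.$$

At the iterations counted in Theorem 3, the smallest eigenvalue of $B_t^{-1}+\Gamma I$ is at most $(1+1/c)\Gamma$. The lower bound $\Gamma$ used in [1] is thus attained up to a constant factor, however small $\Gamma$ is.

## VI. Conclusions

Under nondegenerate noise, the identity bias of RES can always be removed in dimensions one to three, and in no higher dimension. For Gaussian ridge regression the boundary is $\lambda[(n-2)/k_1-\operatorname{tr}K^{-1}]=1$. Beyond it the regularization accumulates in the directions of least gradient noise. Without the bias this stalls the iterates. With the bias it inflates the curvature estimate to order at least $1/\Gamma$.

The nonconvergence result is proved only for the schedules (4). It leaves open the at most $n-4$ values of $\lambda$ above the threshold at which some $d_i$ equals the water level.

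## Appendix A: Proof of Proposition 2

We work on $\Omega_0$, outside a null set, and for large $t$. Constants, including those in $\lesssim$, may depend on the run. Each conditional expectation below is an integral over $\xi_t$ with the past fixed, and we bound it along the run.

Let $P$ project on the $r$ coordinates with $d_i<\ell$, and let $P_t$ project on the first $r$ eigenvectors of $C_t$. Put

$$\Pi:=I-P,\qquad\Pi_t:=I-P_t,\qquad\beta_t^2:=\operatorname{tr}(P\Pi_t)=\operatorname{tr}(P_t\Pi)=\tfrac12\|P_t-P\|_F^2.$$

Since $d_1>\ell$, it suffices to prove $\|\Pi x_t\|^2=o(1/t)$. Let $I_j:=[2^j,2^{j+1})$. No $d_i$ equals $\ell$, so Proposition 1 gives, for some $c_0>0$,

$$\beta_t\to0,\qquad\lambda_{r+1}(C_t)-\lambda_r(C_t)\ge3c_0t,\qquad\sum_{t\in I_j}\psi_t\lesssim2^j.\tag{16}$$

We first control the small eigenvalues, then the angle $\beta_t$, and finally the iterates.

**Lemma 4.** *We have $\lambda_r(C_t)=O(\log t)$. Moreover, there is $\bar\lambda<\infty$ such that, for all large $j$, $\lambda_r(C_t)\le\bar\lambda$ for at least half of the times $t\in I_j$.*

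**Proof.** By Ky Fan's principle,

$$\Lambda_r(C_{t+1})-\Lambda_r(C_t)\le1+\operatorname{tr}(P_tD)-\|P_tz_t\|^2/q_t,$$

and $1+\operatorname{tr}(P_tD)\to(r-2)\ell$ by (11). Take long windows with $s_i\to\infty$ on which $\Lambda_r(C_t)$ does not fall, and let $\pi$ be a limit of their empirical distributions. By (16), $PH=H$ almost surely under $\pi$. Lemma 3(b) with $R_t=P_t$ gives $\int\psi\,d\pi\le\ell$. Lemma 3(a) then gives $\pi(\operatorname{rank}H=r)=1$.

If the first claim failed, (W2) would produce such windows on which $1/\lambda_r(C_t)$ tends to zero uniformly. This is the $r$th largest eigenvalue of $H_t$, so we would have a contradiction.

It follows that $\Lambda_r(C_t)$ does not fall on the windows $I_j$. If the second claim failed, a subsequence of them would have a limit with $\pi(\operatorname{rank}H<r)\ge1/2$, which is again impossible. ∎

**Lemma 5.** *Let $\alpha\in(0,1]$ be rational, and define*

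$$S_\alpha(T):=\sum_{1\le t<T}t^{-\alpha}\beta_t^2,\qquad N_\alpha(T):=\sum_{1\le t<T}t^{-\alpha}\psi_t\|Px_t\|^2\|\Pi x_t\|^2.$$

*It is impossible that both $S_\alpha(T)\to\infty$ and $N_\alpha(T)=o(S_\alpha(T))$.*

**Proof.** We use the following form of Ky Fan's principle. If $R$ projects on the first $r$ eigenvectors of a symmetric matrix $A$, and $R'$ is any projector of rank $r$, then

$$\operatorname{tr}(R'A)-\operatorname{tr}(RA)\ge\big(\lambda_{r+1}(A)-\lambda_r(A)\big)\operatorname{tr}(R'(I-R)).\tag{17}$$

In particular, $U_t:=\operatorname{tr}(PC_t)-\Lambda_r(C_t)$ is always nonnegative, and $U_t\ge3c_0t\beta_t^2$ for large $t$. Its increment is

$$U_{t+1}-U_t=\operatorname{tr}\big((P-P_t)(C_{t+1}-C_t)\big)+Z_t,\qquad Z_t:=\operatorname{tr}(P_tC_{t+1})-\Lambda_r(C_{t+1}).$$

*The remainder.* Let $G:=P_tC_{t+1}\Pi_t$. Since $\|P_tz_t\|^2/q_t\le\lambda_r(C_t)$, equation (9) and Lemma 4 give $\|G\|_F^2\lesssim(1+J_t)\log t$.

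If $J_t\le c_0t$, the spectra of the two diagonal blocks of $C_{t+1}$, relative to $(P_t,\Pi_t)$, are separated by at least $c_0t$. Apply (17) to the block diagonal part. For every projector $R'$ of rank $r$, with $s^2:=\operatorname{tr}(R'\Pi_t)$, we get

$$\operatorname{tr}(R'C_{t+1})\ge\operatorname{tr}(P_tC_{t+1})+c_0ts^2-2\|G\|_Fs.$$

Hence $Z_t\le\|G\|_F^2/(c_0t)$. If instead $J_t>c_0t$, we use $Z_t\le\operatorname{tr}(P_tC_{t+1})\lesssim\log t$. In both cases $Z_t\lesssim(1+J_t)t^{-1}\log t$. By (13), $\mathbb E_tZ_t\lesssim t^{-1}\log^2t$.

*The linear term.* We treat the three terms of $C_{t+1}-C_t$ in turn. First, $\operatorname{tr}((P-P_t)D)\le0$ by Ky Fan's principle. Second,

$$p_t^\top(P-P_t)p_t\le\|\Pi_tp_t\|^2\le\frac{\lambda_r(C_t)^2}{\lambda_{r+1}(C_t)^2}\,\frac{\|z_t\|^2}{\|P_tz_t\|^2},$$

whose conditional mean is $O(t^{-2}\log^2t)$ by Lemma 2(d).

The third term has conditional mean $\operatorname{tr}((P_t-P)Q(H_t,\mu_t))$. By Lemma 2(b) and Ky Fan's principle, this would be nonpositive with $Q(H_t,0)$ in place of $Q(H_t,\mu_t)$. Relative to $(P_t,\Pi_t)$, the diagonal blocks of $P_t-P$ have trace norm $\beta_t^2$, and its off-diagonal blocks have Frobenius norm at most $\beta_t$. Lemma 2(c) therefore bounds the mean by a constant times

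$$\psi_t\big(\beta_t^2\|\mu_t\|^2+\beta_t\|P_t\mu_t\|\|\Pi_t\mu_t\|\big).$$

Also $\|P_t\mu_t\|\|\Pi_t\mu_t\|\lesssim\|Px_t\|\|\Pi x_t\|+\beta_t\|x_t\|^2$. Altogether,

$$\mathbb E_tU_{t+1}-U_t\lesssim\psi_t\big(\beta_t^2\|x_t\|^2+\beta_t\|Px_t\|\|\Pi x_t\|\big)+t^{-1}\log^2t.\tag{18}$$

*Weighting.* Put $L_t:=1+\sum_{s<t}(1+\psi_s)$ and $V_t:=U_t/L_t^\alpha$. Then $L_{t+1}$ is known at time $t$, and $L_t/t\to1+\ell$. Moreover,

$$U_t(L_t^{-\alpha}-L_{t+1}^{-\alpha})\ge\alpha(1+\psi_t)U_tL_{t+1}^{-1-\alpha}\gtrsim t^{-\alpha}(1+\psi_t)\beta_t^2.$$

Combine this with (18), the convergence $x_t\to0$, and Young's inequality. For some $c,c'>0$,

$$\mathbb E_tV_{t+1}-V_t\le t^{-\alpha}\big(-c\beta_t^2+c'\psi_t\|Px_t\|^2\|\Pi x_t\|^2+c't^{-1}\log^2t\big).$$

In the situation excluded by the lemma, $A_T:=\sum_{t<T}(\mathbb E_tV_{t+1}-V_t)$ would thus tend to $-\infty$.

That event has probability zero. Stop the martingale $V_T-A_T$ at the first $T$ with $A_{T+1}>k$. The stopped martingale is bounded below by $-k$, so it converges. Hence $-A_T\le V_T-A_T$ is bounded above almost surely on $\{\sup_TA_T<\infty\}$. ∎

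**Proof of Proposition 2.** Recall that $\epsilon_t$ is of order $1/t$. Define

$$\mathcal E_t:=t^{-1/3}+\sum_{s\ge t}\epsilon_s\gamma_s,\qquad e_j:=\mathcal E_{2^j}-\mathcal E_{2^{j+1}},\qquad b_j:=2^{-j}\sum_{t\in I_j}\beta_t^2.$$

Then $\mathcal E_t\downarrow0$, $\sum_je_j<\infty$, $e_j\gtrsim2^{-j/3}$ and $b_j\to0$. For martingale differences $Y_t$ and $a>0$, Chow's theorem and summation by parts give

$$\sum_tt^{2a}\,\mathbb E_t\|Y_t\|^2<\infty\quad\Longrightarrow\quad\sum_{s\ge t}Y_s=o(t^{-a}).\tag{19}$$

We derive three estimates.

*The whole error.* The objective gap $\frac12x_t^\top(I+D)x_t$ decreases in one step by $\epsilon_t\gamma_t+\epsilon_t\mu_t^\top H_t\xi_t+O(\epsilon_t^2\|z_t\|^2)$. Sum from $t$ to infinity. The second term contributes $o(t^{-1/3})$ by (19). So does the third, because $\sum_tt^{1/3}\epsilon_t^2\|z_t\|^2<\infty$. Hence

$$\|x_t\|^2\lesssim\mathcal E_t\lesssim\|x_t\|^2+t^{-1/3}.\tag{20}$$

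*The coordinates below the water level.* Within $I_j$ the iterate moves by $O(e_j^{1/2})$. For the drift $\sum\epsilon_tH_t\mu_t$ this follows from the Cauchy–Schwarz inequality, and for the noise it follows from (19) with $a=1/3$. At times with $\lambda_r(C_t)\le\bar\lambda$,

$$\|P\mu_t\|^2\le2\|P_t\mu_t\|^2+4\beta_t^2\|\mu_t\|^2\lesssim\gamma_t+\beta_t^2\mathcal E_t.$$

These times make up at least half of $I_j$ by Lemma 4. Averaging over them and adding the movement gives

$$\max_{t\in I_j}\|Px_t\|^2\lesssim e_j+b_j\mathcal E_{2^j}.\tag{21}$$

*The coordinates above the water level.* We claim that, for rational $\alpha\in(0,1]$,

$$S_\alpha(\infty)<\infty\quad\Longrightarrow\quad\|\Pi x_t\|^2=o(t^{\alpha-1}\mathcal E_t).\tag{22}$$

By (16), $\chi_t:=\operatorname{tr}(\Pi H_t)\lesssim\beta_t^2+1/t$, so $\sum_tt^{-\alpha}\chi_t<\infty$. Since $x_t\to0$, we have $\Pi x_t=\sum_{s\ge t}\epsilon_s\Pi H_s(\mu_s+\xi_s)$. Using $\|\Pi H_s\mu_s\|^2\le\chi_s\gamma_s$, the squared norm of the drift part is at most

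$$\mathcal E_t\sum_{s\ge t}\epsilon_s\chi_s=o(t^{\alpha-1}\mathcal E_t).$$

Also $\mathbb E_s\|\Pi H_s\xi_s\|^2\lesssim\chi_s$. By (19) with $a=1-\alpha/2$, the squared norm of the noise part is $o(t^{\alpha-2})$. Since $\mathcal E_t\ge1/t$, this proves (22).

We now combine the estimates. By (16) and (21), the block $I_j$ contributes $O(e_j)+o(b_j)$ to $N_1$. It contributes between $b_j/2$ and $b_j$ to $S_1$. If $S_1$ diverged, we would therefore have $N_1(T)=o(S_1(T))$. Lemma 5 shows that $S_1(\infty)<\infty$.

Equations (20), (21) and (22) with $\alpha=1$ then give $\mathcal E_{2^j}\lesssim e_j+o(\mathcal E_{2^j})$. Thus $\mathcal E_{2^{j+1}}\le(1-c)\mathcal E_{2^j}$ for some $c>0$ and all large $j$. Hence $\mathcal E_t=O(t^{-\nu})$ for some $\nu>0$.

Finally, suppose that $S_\alpha(\infty)<\infty$ for some rational $\alpha\in(0,1]$. By (20) and (22),

$$\|Px_t\|^2\|\Pi x_t\|^2=O(t^{\alpha-1-2\nu}).$$

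By (16), $N_{\alpha'}(\infty)<\infty$ for every rational $\alpha'\in(0,1]$ with $\alpha'>\alpha-2\nu$. Lemma 5 gives $S_{\alpha'}(\infty)<\infty$. Starting from $\alpha=1$, finitely many such steps reach an exponent $\alpha<\nu$. Then (22) yields $\|\Pi x_t\|^2=o(t^{\alpha-1-\nu})=o(1/t)$. ∎

## Appendix B: Proof of Theorem 3

Condition (15) forces $n\ge4$. Put $C_t:=\Sigma^{-1/2}B_t\Sigma^{-1/2}$, $H_t:=C_t^{-1}$ and $D:=\delta\Sigma^{-1}$. Since $B_tv_t=-\epsilon_t(I+\Gamma B_t)g_t$, update (3) becomes

$$C_{t+1}=C_t+D+Y_t-\frac{z_tz_t^\top}{z_t^\top H_tz_t},\qquad z_t:=(I+\Gamma C_t\Sigma)\,\Sigma^{-1/2}g_t.$$

Here $Y_t\succeq0$, and $\operatorname{tr}Y_t=v_t^\top A_t\Sigma^{-1}A_tv_t/v_t^\top A_tv_t\le\kappa$ because $A_t\preceq\kappa\Sigma$. Let $s_t:=\operatorname{tr}C_t$, $J_t:=\|z_t\|^2/z_t^\top H_tz_t$ and $a:=\kappa+\operatorname{tr}D$. Then $J_t\le s_t$ and $s_{t+1}\le s_t-J_t+a$.

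Condition (15) says that $(n-2)\|D\|>a$. Choose $\eta\in(0,1)$ so small that

$$\omega:=\frac{1+\eta}{(1-\eta)(n-2)}\qquad\text{satisfies}\qquad\nu:=\|D\|-\omega a>0.$$

The density of the direction of a nondegenerate Gaussian vector depends continuously on its mean and covariance, uniformly on the sphere. So there is $c_1>0$, depending only on $\eta$ and $\Sigma$, such that $\Gamma s_t\le c_1$ and $\|\nabla F(w_t)\|\le c_1$ imply

$$(1-\eta)Q(H_t,0)\preceq\mathbb E_t\frac{z_tz_t^\top}{z_t^\top H_tz_t}\preceq(1+\eta)Q(H_t,0).$$

The condition on the gradient holds for all large $t$, because $w_t\to w^*$ when $\Gamma>0$.

Let $u$ be a unit eigenvector of $D$ with eigenvalue $\|D\|$. Put

$$V_t:=u^\top C_tu-\omega s_t,\qquad b:=c_1/\Gamma,\qquad N_T:=\#\{t\le T:s_t>b/2\}.$$

For large $t$ with $s_t\le b$, Lemma 2(b) gives $\mathbb E_tV_{t+1}-V_t\ge\nu$. The increments of $V_t$ are uniformly bounded when $s_t\le b$, so (W1) applies to them. At all other times $V_{t+1}-V_t\ge-J_t-\omega a$. Since $V_T\le s_T$, we obtain

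$$\nu(T-N_T)-o(T)\le s_T+\sum_{t<T}J_t\mathbf 1\{s_t>b\}+\omega aN_T.\tag{23}$$

To bound the right side, let $\varphi(s):=(2s-b)_+$. If $s_t>b$, then

$$\varphi(s_t)-\varphi(s_t-J_t)=\min(2J_t,\,2s_t-b)\ge J_t.$$

At every time, $\varphi(s_{t+1})\le\varphi(s_t-J_t)+2a\mathbf 1\{s_{t+1}>b/2\}$. Summing gives

$$\varphi(s_T)+\sum_{t<T}J_t\mathbf 1\{s_t>b\}\le\varphi(s_0)+2aN_T.$$

Insert this and $s_T\le b+\varphi(s_T)$ into (23). The result is

$$\liminf_{T\to\infty}\frac{N_T}T\ge\frac\nu{\nu+(2+\omega)a}.$$

Finally, $s_t>b/2$ implies $\|B_t\|\ge c_1/(2\Gamma\operatorname{tr}\Sigma^{-1})$. None of $\nu$, $\omega$, $a$ and $c_1$ depends on $\Gamma$. ∎
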